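# A SHORT CONVERGENCE PROOF FOR THE LAGGED DIFFUSIVITY METHOD IN TOTAL VARIATION DENOISING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dobson and Vogel proved that the lagged diffusivity iteration for smoothed total variation denoising, posed in a finite dimensional space, converges from every initial guess. This paper derives their theorem by making two substitutions in one elementary inequality. No auxiliary or majorizing functional is introduced, the cost functional is never differentiated, and no subsequences are extracted. The same inequality gives an explicit linear rate in finite dimensions. It also gives $L^2$ convergence of the undiscretized iteration on a bounded convex domain, when the initial guess lies in $W^{1,1}\cap L^2$ and each linear step is posed in its natural weighted Sobolev space. The smoothing parameter is fixed and positive throughout.

**Key Words.** denoising, total variation, lagged diffusivity, global convergence.

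**AMS(MOS) subject classification.** 49M05, 65K10

## 1. Introduction.

Suppose that a noisy image $z\in L^2(\Omega)$ is observed on a bounded open set $\Omega\subset\mathbb R^d$. Rudin, Osher, and Fatemi [14] proposed removing the noise by controlling total variation. In a smoothed and penalized form of their model, one fixes $\alpha,\beta>0$ and minimizes

$$f(u)=\frac12\|u-z\|^2+\alpha\int_\Omega|\nabla u|_\beta,\qquad |p|_\beta\stackrel{\rm def}{=}\sqrt{|p|^2+\beta^2}. \tag{1.1}$$

Here $\|\cdot\|$ is the $L^2(\Omega)$ norm, and $\langle\cdot,\cdot\rangle$ will denote its inner product. Vogel and Oman [15] solved the Euler-Lagrange equation by evaluating its diffusion coefficient at the previous iterate. This gives the linear problems

$$u^{\nu+1}-\alpha\nabla\cdot\left(\frac{\nabla u^{\nu+1}}{|\nabla u^\nu|_\beta}\right)=z,\qquad \nu=0,1,\ldots, \tag{1.2}$$

with natural boundary conditions. Positivity of $\beta$ is needed for (1.2) to make sense for every initial guess.

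The main theorem of Dobson and Vogel [10, Theorem 4.1] says that the Galerkin version of (1.2), in any finite dimensional subspace of $W^{1,\infty}(\Omega)$, converges from every initial guess to the minimizer of $f$ over that subspace. Their proof follows the half-quadratic analysis of Charbonnier et al. [7]. It uses an auxiliary functional, a Taylor expansion in the auxiliary variable, and an $H^1$ bound on the iterates to show that the gradient of $f$ tends to zero. Chambolle and Lions [5] analyzed a related scheme for a modified functional.

Other proofs are available. Chan and Mulet [6] obtained global and linear convergence by treating (1.2) as a generalized Weiszfeld method in the sense of Voss and Eckhardt [16]. The iteration is also a Kačanov method, and the arguments for such methods can be adapted to the discrete problem. See Zeidler [17, Theorem 25.L], Heid and Wihler [12], and the energy contraction proofs of Diening et al. [9] and Heid and Süli [11]. One may also apply Mairal's analysis of surrogate functions [13] or Beck's analysis of reweighted least squares [4].

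The shortest of these proofs have two separate parts. First, each step is shown to minimize a quadratic functional that lies above $f$ and touches it at the current iterate, so that $f$ decreases. Second, a small decrease is converted into closeness to the minimizer. This takes a further argument, based either on limit points and continuity or on derivative estimates and strong convexity.

The purpose of this paper is to replace both parts by one inequality, Lemma 3.1, which is read off from the linear equation. It compares the new iterate with an arbitrary function. Choosing that function to be the old iterate gives descent, and choosing it to be a minimizer gives convergence.

The ingredients have precedents. The descent case of the lemma is a form of the stability estimate for semi-implicit approximations of mean curvature flow of graphs. See Deckelnick, Dziuk, and Elliott [8], and see Bartels, Diening, and Nochetto [2] for total variation flow. Bartels and Růžička [3] treat a lagged step as an implicit step with a discrepancy term. Testing with the error, and bounding the result by the decrease in energy, is the strategy of [9, 11]. What is added here is the factored remainder in Lemma 3.1, which lets one computation serve both purposes.

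The next section fixes the setting. Section 3 contains the inequality, and Section 4 completes the proof of the theorem. These sections use no result from the literature. Section 5, which is not needed for the theorem, applies the inequality to rates of convergence and to the undiscretized iteration.

## 2. Mathematical Preliminaries.

As in [10], let $\mathcal U$ be the span of functions $\phi_1,\ldots,\phi_N$ such that

(**A.1**) $\phi_1,\ldots,\phi_N$ are linearly independent;

(**A.2**) $\phi_1,\ldots,\phi_N$ belong to $W^{1,\infty}(\Omega)$.

The number $|p|_\beta$ is the Euclidean length of $(p,\beta)\in\mathbb R^{d+1}$. The Cauchy-Schwarz and triangle inequalities therefore give

$$p\cdot q+\beta^2\le |p|_\beta\,|q|_\beta,\qquad \big|\,|p|_\beta-|q|_\beta\big|\le|p-q|. \tag{2.1}$$

Since $\mathcal U$ is finite dimensional, there is a constant $K_N$ with

$$\|\nabla V\|\le K_N\|V\|\qquad\text{for all }V\in\mathcal U. \tag{2.2}$$

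On $\mathcal U$ the functional $f$ is continuous and tends to infinity with $\|V\|$, so it attains its minimum. Let $U^*$ be any minimizer. Uniqueness will come out of the proof.

## 3. Fixed point iteration.

Given $U^\nu\in\mathcal U$, the Galerkin form of (1.2) defines $U^{\nu+1}\in\mathcal U$ by

$$\langle U^{\nu+1}-z,\varphi\rangle+\alpha\int_\Omega\frac{\nabla U^{\nu+1}\cdot\nabla\varphi}{|\nabla U^\nu|_\beta}=0\qquad\text{for all }\varphi\in\mathcal U. \tag{3.1}$$

This is the iteration of [10]. Its matrix is positive definite by (**A.1**), so $U^{\nu+1}$ is well defined.

LEMMA 3.1. *Let $V\in\mathcal U$, and write $a=|\nabla U^\nu|_\beta$, $b=|\nabla U^{\nu+1}|_\beta$, $c=|\nabla V|_\beta$. Then*

$$f(V)-f(U^{\nu+1})\ \ge\ \frac12\|V-U^{\nu+1}\|^2+\alpha\int_\Omega\frac{(b-a)(b-c)}{a}. \tag{3.2}$$

*Proof.* Put $U=U^{\nu+1}$. Equation (3.1) with $\varphi=V-U$, followed by (2.1), gives

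$$\langle U-z,V-U\rangle=\alpha\int_\Omega\frac{b^2-(\nabla U\cdot\nabla V+\beta^2)}{a}\ \ge\ \alpha\int_\Omega\frac ba\,(b-c).$$

Insert this into the identity

$$f(V)-f(U)=\frac12\|V-U\|^2+\langle U-z,V-U\rangle-\alpha\int_\Omega(b-c).\qquad\square$$

## 4. Global convergence.

First take $V=U^\nu$ in (3.2). Then $c=a$, so

$$\delta_\nu\stackrel{\rm def}{=}f(U^\nu)-f(U^{\nu+1})\ \ge\ \alpha\int_\Omega\frac{(b-a)^2}{a}\ \ge\ 0. \tag{4.1}$$

Thus the nonnegative sequence $f(U^\nu)$ is nonincreasing, and hence $\delta_\nu\to0$.

Now take $V=U^*$ in (3.2), and set $\kappa=\alpha K_N^2/\beta$. By the Cauchy-Schwarz inequality and (4.1),

$$
\begin{aligned}
f(U^{\nu+1})-f(U^*)+\frac12\|U^{\nu+1}-U^*\|^2
&\le\sqrt{\delta_\nu}\left(\alpha\int_\Omega\frac{(b-c)^2}{a}\right)^{1/2}\\
&\le\sqrt{\kappa\,\delta_\nu}\;\|U^{\nu+1}-U^*\|.
\end{aligned}
\tag{4.2}
$$

The second line uses $a\ge\beta$, the bound $|b-c|\le|\nabla(U^{\nu+1}-U^*)|$ from (2.1), and (2.2). Since $f(U^{\nu+1})\ge f(U^*)$, it follows that

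$$\|U^{\nu+1}-U^*\|\le2\sqrt{\kappa\,\delta_\nu}\ \longrightarrow\ 0. \tag{4.3}$$

The minimizer $U^*$ was arbitrary and a sequence has only one limit, so the minimizer is unique. This proves the theorem of Dobson and Vogel.

THEOREM 4.1. *Let $\alpha,\beta>0$ and $z\in L^2(\Omega)$, and assume (**A.1**)-(**A.2**). For every $U^0\in\mathcal U$, the iterates (3.1) converge to the unique minimizer of $f$ over $\mathcal U$.*

All norms on $\mathcal U$ are equivalent, so the coefficient vectors converge as well.

*Remark 1.* The proof also covers the extension to deblurring in [10, Remark 1]. Let the data term be $\frac12\|BU-z\|^2$, where $B:\mathcal U\to L^2(\Omega)$ is linear and injective. The first term of (3.1) becomes $\langle BU^{\nu+1}-z,B\varphi\rangle$. The argument is unchanged once the norm $\|V\|$ on $\mathcal U$ is replaced by $\|BV\|$, including on the right side of (2.2).

*Remark 2.* The argument uses no integration by parts. It needs only that $\nabla$ is linear and that the integrals are taken against a finite positive measure. It therefore applies equally to finite difference versions of (1.1), with sums in place of integrals.

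## 5. Further convergence results.

Linear convergence of the discrete iteration is known [6], and general bounds of the following kind appear in [9, 11, 13]. Here an explicit factor follows from (4.2), with no restriction on the size of $\alpha$.

THEOREM 5.1. *Under the assumptions of Theorem 4.1, let $E_\nu=f(U^\nu)-f(U^*)$ and $\kappa=\alpha K_N^2/\beta$. Then for all $\nu\ge0$,*

$$E_{\nu+1}\le\frac{\kappa}{\kappa+2}\,E_\nu,\qquad \|U^{\nu+1}-U^*\|^2\le4\kappa\left(\frac{\kappa}{\kappa+2}\right)^{\nu}E_0. \tag{5.1}$$

*Proof.* The last expression in (4.2) is at most $\frac12\kappa\delta_\nu+\frac12\|U^{\nu+1}-U^*\|^2$. Hence $E_{\nu+1}\le\frac\kappa2(E_\nu-E_{\nu+1})$, which is the first claim. The second follows from (4.3) and $\delta_\nu\le E_\nu$. $\square$

The constant $K_N$ grows as a mesh is refined. It can be avoided at the price of a sublinear rate. The passage to reciprocals in the next proof is a standard device; see [4, 13].

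THEOREM 5.2. *Under the assumptions of Theorem 4.1, for every $V\in\mathcal U$ and $n\ge1$,*

$$f(U^n)\le f(V)+\frac{2M}{n},\qquad M\stackrel{\rm def}{=}f(U^0)+\frac\alpha\beta\int_\Omega|\nabla V|_\beta^2. \tag{5.2}$$

*Proof.* Let $e_\nu=f(U^\nu)-f(V)$. By (4.1), this sequence is nonincreasing and bounded above by $M$. In the notation of Lemma 3.1,

$$(b-a)(c-b)=(b-a)(c-a)-(b-a)^2\le(b-a)(c-a).$$

Moreover, since $\alpha\int_\Omega a\le f(U^\nu)\le f(U^0)$,

$$\alpha\int_\Omega\frac{(c-a)^2}{a}\le\alpha\int_\Omega\left(\frac{c^2}{\beta}+a\right)\le M.$$

Thus (3.2), the Cauchy-Schwarz inequality, and (4.1) give $e_{\nu+1}\le\sqrt{M(e_\nu-e_{\nu+1})}$.

We may assume $e_n>0$. For $\nu<n$ we then have $e_\nu\ge e_{\nu+1}(M+e_{\nu+1})/M>0$, so

$$\frac1{e_\nu}\le\frac1{e_{\nu+1}}-\frac1{M+e_{\nu+1}}\le\frac1{e_{\nu+1}}-\frac1{2M}.$$

Summing over $\nu<n$ yields $1/e_n\ge n/(2M)$. $\square$

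Dobson and Vogel [10, Remark 2] raised the possibility that the undiscretized iteration fails to converge when the minimizer is not smooth. The last proof makes no use of finite dimension, and it shows that $L^2$ convergence persists in the following formulation.

Extend $f$ to $L^2(\Omega)$ as in [1, 10], by replacing the integral in (1.1) with

$$J(u)=\sup\left\{\int_\Omega(-u\,\nabla\cdot\vec w+\beta w_0)\ :\ (\vec w,w_0)\in C_0^\infty(\Omega;\mathbb R^{d+1}),\ |\vec w|^2+w_0^2\le1\right\}.$$

As a supremum of continuous affine functionals, $J$ is convex and lower semicontinuous on $L^2(\Omega)$. When finite, it is the total variation of the vector measure $(Du,\beta\,dx)$. In particular it equals $\int_\Omega|\nabla u|_\beta$ on $X=W^{1,1}(\Omega)\cap L^2(\Omega)$.

Given $u^\nu\in X$, put $a=|\nabla u^\nu|_\beta$ and define

$$H_\nu=\left\{v\in X:\ \|v\|_\nu^2\stackrel{\rm def}{=}\|v\|^2+\alpha\int_\Omega\frac{|\nabla v|^2}{a}<\infty\right\}.$$

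Since $a\in L^1(\Omega)$, convergence in $L^2(dx/a)$ implies convergence in $L^1(\Omega)$. It follows that $H_\nu$ is a Hilbert space. It contains $H^1(\Omega)$ because $a\ge\beta$, and it contains $u^\nu$ because $|\nabla u^\nu|^2/a\le a$. By the Riesz representation theorem, (3.1) with $H_\nu$ in place of $\mathcal U$ has a unique solution $u^{\nu+1}\in H_\nu\subset X$. We take this as the meaning of (1.2).

THEOREM 5.3. *Let $\Omega$ be bounded, open, and convex, let $\alpha,\beta>0$, and let $z\in L^2(\Omega)$. For every $u^0\in X$, the iterates just defined converge in $L^2(\Omega)$ to the unique minimizer of $f$ over $L^2(\Omega)$.*

*Proof.* The proof of Lemma 3.1 is valid for every $V\in H_\nu$. All of its integrals are finite because $a,b,c\in L^2(dx/a)$. Hence (4.1) holds, and the proof of Theorem 5.2 gives (5.2) for every $V\in H^1(\Omega)$. Consequently

$$\lim_{\nu\to\infty}f(u^\nu)\le\inf_{H^1(\Omega)}f.$$

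The right side equals $m=\inf_{L^2(\Omega)}f$, by the following standard approximation. Translate so that $0\in\Omega$, and let $f(u)<\infty$. For $0<\lambda<1$, convexity of $\Omega$ gives $\operatorname{dist}(\lambda\Omega,\partial\Omega)>0$. Let $u_\epsilon$ be a mollification of $u$ (extended by zero) with radius $\epsilon$ smaller than this distance, and set $v(x)=u_\epsilon(\lambda x)$. Then $v\in C^\infty(\overline\Omega)$. Mollification does not increase the total variation of a measure, so

$$J(v)\le\lambda^{-d}\int_{\lambda\Omega}|\nabla u_\epsilon|_\beta\le\lambda^{-d}J(u).$$

Also $v\to u$ in $L^2(\Omega)$ as $\lambda\to1$ and $\epsilon\to0$. Therefore $\inf_{H^1(\Omega)}f\le f(u)$, and so $f(u^\nu)\to m$.

Finally, the inequality $m\le f((u+v)/2)$, the convexity of $J$, and the parallelogram law give

$$\|u-v\|^2\le4\,\big(f(u)+f(v)-2m\big)\qquad\text{for all }u,v\in L^2(\Omega).$$

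Thus $f$ has at most one minimizer, and $\{u^\nu\}$ is a Cauchy sequence in $L^2(\Omega)$. By lower semicontinuity, its limit is a minimizer. $\square$
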